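# Non-Parametric Estimation of the Spot Covariance Matrix under Arbitrary Endogenous and Asynchronous Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for kernel estimators of spot covariance rely on a regular sampling design. We remove this requirement. Each asset is observed at its own stopping times, which may react to prices in any way. Only the number of observations and a moment of the durations are controlled, and no functional of the design has to converge. The usual confidence intervals can then have coverage arbitrarily close to zero. We construct a kernel estimator with predictable matrix weights and prove a feasible stable central limit theorem for it under every such design, allowing for leverage. For semimartingale volatility the theorem holds at the optimal rate $n^{1/4}$, and a threshold version keeps this rate under price jumps of any activity index below $3/2$. On an equidistant grid the estimator is asymptotically equivalent to the ordinary kernel estimator.

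***Keywords:*** high-frequency data; kernel estimation; endogenous times; asynchronicity; jumps

## 1 Introduction

Hedge ratios, intraday betas and short-horizon risk limits depend on the covariance matrix of returns at a given instant. High-frequency data allow this matrix to be measured, and Mustafayeva and Wang (2019, Theorem 2) prove that its kernel estimator is asymptotically normal. They assume a common equidistant grid, continuous prices, no leverage, and a bandwidth small enough to make the smoothing error negligible. Their Theorem 3 admits compound Poisson jumps when the bandwidth is fixed. Actual trades, however, are asynchronous, and their timing responds to prices.

Two strands of literature bear on the problem. The first concerns spot estimation and includes Kristensen (2010). On an equidistant grid, Jacod and Protter (2012, Theorem 13.3.3) and Figueroa-López and Wu (2024) obtain limit theorems at the optimal rate $n^{1/4}$, with leverage and with jumps of index $r<4/3$. For one asset with stable-like small jumps, Boniece et al. (2025) reach index $3/2$ by truncation and $20/11$ by debiasing. Bibinger et al. (2019) allow noise and asynchronicity under a regular exogenous design.

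The second strand concerns integrated covariance at random times; see Hayashi and Yoshida (2005, 2011), Fukasawa (2010), Li et al. (2014) and Potiron and Mykland (2017). The central limit theorems there need the normalized quadratic variation of the estimation error to converge. This is either assumed or derived from a model for the times. It can fail when trading accelerates after a burst of realized volatility.

Our contribution has three parts. First, we prove a spot central limit theorem for any fixed number of assets observed at endogenous and asynchronous times, with no convergence condition on the design. Second, we prove it at the optimal bandwidth, where the smoothing error is as large as the sampling error and may be correlated with it. Third, we extend both results to general jumps, including jumps of infinite variation. To our knowledge, no spot limit theorem was available under such sampling even for one continuous asset.

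The method is to fix the variance of the estimation error in advance and to adjust the kernel weights, block by block, so that exactly this amount is spent. Variance spending comes from adaptive experiments; see Fisher (1998), Hadad et al. (2021) and, for matrix weights, Ying et al. (2023). Measuring the error variance from block estimates is in the spirit of Mykland and Zhang (2017). Two further difficulties arise here. The target moves, and its unobserved innovations must be charged to the same budget. Also, we must prove that no asynchronous design can leave part of the budget unspent.

Section 2 defines the estimator and states the main results, and Section 3 adds jumps. Section 4 examines the admissible sampling schemes. Section 5 gives confidence intervals for correlations and betas, and Section 6 concludes. The main proofs are in the appendices.

## 2 Kernel Covariance Estimation

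### 2.1 Theoretical Setup and the Stabilized Kernel Estimator

On a filtered probability space satisfying the usual conditions, let the $d$-dimensional log-price be

$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\theta_s\,dW_s, \tag{1}$$

where $W$ is a Brownian motion of any finite dimension. Put $\Sigma_t=\theta_t\theta_t^\top$ and $c_t=\operatorname{vech}\Sigma_t\in\mathbb R^p$, with $p=d(d+1)/2$. We estimate $c_\tau$ at a fixed $\tau\in(0,T)$.

Asset $k$ is observed at stopping times $0=t_0^k<t_1^k<\cdots\uparrow\infty$, which depend on $n$. The number $\delta=T/n$ only describes the order of magnitude of a duration. We call $I=(t_{i-1}^k,t_i^k]$ an observation interval and write $X^k(I)$ for the increment over it. Define

$$H_t^{kl}=\sum_{I,I'\subset[0,t]}X^k(I)X^l(I')\,1_{\{I\cap I'\ne\emptyset\}},\qquad \tilde X^k_t=\sum_{I\subset[0,t]}X^k(I), \tag{2}$$

where $I$ and $I'$ run over the intervals of assets $k$ and $l$. The first sum is the estimator of Hayashi and Yoshida (2005). We write $H_t$ for its vech.

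**Blocks.** Let $h$ be a bandwidth, $\nu=h/\delta$, and $N$ a number of blocks. Fix $x_*\in[0,1]$ and put $s_j=\tau-x_*h+jh/N$ for $|j|\le N$. The estimation window is $[s_0,s_N]$. It is centred at $\tau$ if $x_*=1/2$ and ends at $\tau$ if $x_*=1$. The blocks with $j\le0$ form a pilot sample. For $-N<j\le N$ set

$$Y_j=\frac{H_{s_j}-H_{s_{j-1}}}{h/N},\qquad \bar Y=\frac1N\sum_{j\le0}Y_j,\qquad y_j=\frac{\sqrt\nu}{N}(Y_j-\bar Y),\qquad \hat V=\sum_{j\le0}y_jy_j^\top. \tag{3}$$

**Volatility of volatility.** The estimator has two versions. The *basic version* uses $\hat G=0$ and $e_j=0$ below. For the *full version*, let

$$\ell=N^3h,\qquad \sigma_i=s_0-(N-i)N^2h,\qquad \tilde c_i=\frac{H_{\sigma_i}-H_{\sigma_i-Nh}}{Nh},\qquad 0\le i\le N.$$

With $\Delta_i\tilde c=\tilde c_i-\tilde c_{i-1}$ and $\Delta_i\tilde X=\tilde X_{\sigma_i}-\tilde X_{\sigma_{i-1}}$, put

$$\hat\Gamma=\frac1\ell\sum_{i=1}^N\Delta_i\tilde c\,\Delta_i\tilde c^\top,\qquad \hat\Lambda=\Big(\sum_{i=1}^N\Delta_i\tilde c\,\Delta_i\tilde X^\top\Big)\Big(\sum_{i=1}^N\Delta_i\tilde X\,\Delta_i\tilde X^\top\Big)^{-1}. \tag{4}$$

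The full version uses $\hat G=\nu h\hat\Gamma$ and $e_j=\sqrt\nu\,\hat\Lambda(\tilde X_{s_j}-\tilde X_{s_{j-1}})$.

**Weights.** For a kernel $K$ on $[0,1]$ let

$$\bar K(x)=\int_0^xK,\qquad \rho(x)=\int_x^1K^2,\qquad \tilde\rho(x)=\int_x^1\big(\bar K(y)^2-\bar K(x)^2\big)\,dy.$$

Write $x_j=(j-1)/N$, $K_j=K(x_j)$ and $L=\log N$. The initial budget, and the amount planned to remain before block $j$, are

$$R_0=\rho(0)\hat V+\tilde\rho(0)\hat G,\qquad \Pi_j=\big(\rho(x_j)+L^{-1}\big)\hat V+\tilde\rho(x_j)\hat G. \tag{5}$$

For symmetric $R$, let $R=R_+-R_-$ be its decomposition into positive and negative parts, and put

$$\Phi(\Pi,R)=\Pi^{-1/2}\big(\Pi^{1/2}R_+\Pi^{1/2}\big)^{1/2}\Pi^{-1/2}.$$

This is the positive semidefinite solution of $\Phi\Pi\Phi=R_+$, known from Gaussian optimal transport (Olkin and Pukelsheim, 1982). Write $\operatorname{sym}(D)=D+D^\top$. Starting from $B_0=0$, define for $j=1,\dots,N$

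$$A_j=K_j\,\Phi(\Pi_j,R_{j-1}),\qquad B_j=B_{j-1}+A_j/N, \tag{6}$$

$$R_j=R_{j-1}-A_jy_jy_j^\top A_j+\operatorname{sym}(A_jy_je_j^\top B_j)-(1-x_j)\big(B_j\hat GB_j-B_{j-1}\hat GB_{j-1}\big). \tag{7}$$

The *stabilized kernel covariance estimator* is

$$\hat c=B_N^{-1}\,\frac1N\sum_{j=1}^NA_jY_j. \tag{8}$$

Any singular matrix that has to be inverted is replaced by the identity. This happens with probability tending to zero. The factor $\nu$ cancels from $\hat c$ and from the studentized statistics below, so they can be computed without knowing $\delta$.

**Remark: the univariate case.** If $d=1$, then $A_j=K_j\sqrt{(R_{j-1})_+/\Pi_j}$. The kernel weight is raised when more budget remains than was planned, and lowered otherwise. The three corrections in (7) account for the sampling error, its covariation with the volatility, and the movement of the volatility up to the end of the window.

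### 2.2 Asymptotic Properties of the Stabilized Kernel Estimator

**Assumption 1.** The drift $\mu$ is predictable and locally bounded, $\theta$ is adapted and càdlàg, and $\Sigma_\tau$ is almost surely positive definite.

The dependence between $\mu$, $\theta$ and $W$ is unrestricted.

**Assumption 2.** There is $q>2$ such that, for every asset $k$ and every deterministic sequence of intervals $U$ shrinking to $\tau$ with $|U|/\delta\to\infty$,

$$\#\{i:t_i^k\in U\}=O_P(|U|/\delta),\qquad \sum_{I\cap U\neq\emptyset}|I|^q=O_P(|U|\,\delta^{q-1}). \tag{9}$$

The intervals $U$ need not contain $\tau$. These two bounds are our only conditions on the times. Examples are given in Section 4.

**Assumption 3.** The kernel is Lipschitz on $[0,1]$ and positive on $(0,1)$, with $\int_0^1K=1$ and $(1-x)K(x)^2\le C\rho(x)$ for some constant $C$. Moreover $N\to\infty$, and $N^m(h+\nu^{-1})\to0$ for every $m\ge0$.

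The uniform, triangular and Epanechnikov kernels qualify. One may take $N=\lceil\log\min(\nu,1/h)\rceil^2$.

Let $\bar c_j$ be the average of $c$ over $[s_{j-1},s_j]$, and let $\omega_n=\sup_{s_{-N}\le t\le s_N}|c_t-c_\tau|$. The arrow $\xrightarrow{st}$ denotes stable convergence in law. Standard normal limits are independent of the underlying $\sigma$-field $\mathcal F$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\omega_n=O_P(\nu^{-1/2})$, and use the basic version. Then $R_0$, $B_N$ and their inverses are $O_P(1)$, and*

$$\sqrt\nu\,R_0^{-1/2}B_N(\hat c-c^*)\xrightarrow{st}\mathcal N(0,I_p),\qquad c^*=B_N^{-1}\frac1N\sum_{j=1}^NA_j\bar c_j. \tag{10}$$

*If $\omega_n=o_P(\nu^{-1/2})$, then $c^*$ may be replaced by $c_\tau$.*

*Proof.* See Appendix A. ∎

For $\gamma$-Hölder paths, rough ones included, the last condition follows from $nh^{2\gamma+1}\to0$. This is the bandwidth condition of Mustafayeva and Wang (2019). Our main result dispenses with such undersmoothing.

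We call $J$ a *jump process of index* $r\in(0,2]$ if

$$J=(\zeta1_{\{|\zeta|\le1\}})\star(\mathfrak p-\mathfrak q)+(\zeta1_{\{|\zeta|>1\}})\star\mathfrak p. \tag{11}$$

Here $\mathfrak p$ is a Poisson random measure with compensator $\mathfrak q=dt\otimes\pi(dz)$, and $\zeta$ is predictable. Up to each time of a localizing sequence we require $|\zeta(t,z)|\wedge1\le\psi(z)$, for a deterministic $\psi\le1$ with $\int\psi^rd\pi<\infty$.

**Assumption 4.** We have $c_t=c_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\theta_s\,dW_s+\tilde J_t$, where $\tilde\mu$ is predictable and locally bounded, $\tilde\theta$ is adapted and càdlàg, and $\tilde J$ is a jump process of index $2$.

This is the standard Itô semimartingale model, with leverage and volatility jumps of any activity.

**Theorem 2.** *Let Assumptions 1–4 hold, with $x_*=1$, $K(1)>0$ and $h^2/\delta\to\beta\in(0,\infty)$. Use the full version. Then $R_0$, $B_N$ and their inverses are $O_P(1)$, and*

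$$\sqrt\nu\,R_0^{-1/2}B_N(\hat c-c_\tau)\xrightarrow{st}\mathcal N(0,I_p),\qquad\text{where }\sqrt\nu\asymp n^{1/4}. \tag{12}$$

*Proof.* See Appendix B. ∎

The reweighting costs nothing under a regular design. To state this, let $t'$ be the last observation time of asset $l$ strictly before $t$, and let $t''$ be the last observation time of asset $k$ at or before $t'$. Put

$$\xi_t^{kl}=X^k_t-X^k_{t''},\qquad dM^{kl}_t=\xi_t^{kl}(\theta_tdW_t)^l+\xi_t^{lk}(\theta_tdW_t)^k. \tag{13}$$

In vech form, $dM_t=\Xi_t\theta_tdW_t$ for a $p\times d$ matrix $\Xi_t$ that is linear in $\xi_t$.

**Corollary 1.** *Assume the conditions of Theorem 2, or those of Theorem 1 with $\omega_n=o_P(\nu^{-1/2})$. Suppose that for some random matrix $V$ and all $x\in[-1,1]$,*

$$\frac1{h\delta}\int_{s_0}^{s_0+xh}\Xi_t\Sigma_t\Xi_t^\top dt\xrightarrow{P}xV,\qquad \frac1{h\sqrt\delta}\int_{s_0}^{s_0+xh}\Xi_t\,dt\xrightarrow{P}0. \tag{14}$$

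*The second limit is needed only for Theorem 2. Then*

$$\sqrt\nu(\hat c-c_\tau)\xrightarrow{st}\mathcal N\Big(0,\;V\!\int_0^1K^2+G\!\int_0^1\bar K^2\Big),$$

*where $G=\beta\tilde\theta_{\tau-}\tilde\theta_{\tau-}^\top$ for Theorem 2 and $G=0$ for Theorem 1.*

*On the grid $t_i^k=i\delta$, condition (14) holds with $V_{kl,k'l'}=(\Sigma^{kk'}\Sigma^{ll'}+\Sigma^{kl'}\Sigma^{lk'})_\tau$. There $\hat c$ differs by $o_P(\nu^{-1/2})$ from the ordinary kernel estimator*

$$\operatorname{vech}\sum_i\frac1hK\Big(\frac{t_{i-1}-s_0}h\Big)(X_{t_i}-X_{t_{i-1}})(X_{t_i}-X_{t_{i-1}})^\top,\qquad K=0\text{ outside }[0,1].$$

*Proof.* See Appendix B. ∎

**Remark: smooth covariance paths.** Suppose the paths of $c$ are $C^{m,\gamma}$ with $m\ge1$, and $\nu h^{2(m+\gamma)}\to0$. Let $N$ grow so slowly that $\nu(Nh)^{2(m+\gamma)}\to0$. Take the $m+1$ consecutive intervals of length $Nh$ ending at $s_0$. Let $\hat P$ be the polynomial of degree at most $m$ whose integrals over them equal the increments of $H$.

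By Lemma 1 in Appendix D, its averages over these intervals differ from those of the Taylor polynomial of $c$ at $\tau$ by $O_P((N\nu)^{-1/2}+(Nh)^{m+\gamma})$. Equivalence of norms on polynomials gives $\sup_{|t-\tau|\le2h}|\hat P(t)-c_t|=o_P(\nu^{-1/2})$. Subtract from each $Y_j$ the block average of $\hat P-\hat P(\tau)$. Since $\hat P$ is $\mathcal F_{s_0}$-measurable, the proof of Theorem 1 applies with $\bar c_j$ replaced by $c_\tau+o_P(\nu^{-1/2})$. So (10), centred at $c_\tau$, also holds in this wider bandwidth range.

## 3 Jump Case: Threshold Stabilized Kernel Estimation

Now add a jump process $J$ of index $r<2$ to the right side of (1). The jumps may be asymmetric, may coincide across assets or with volatility jumps, and may trigger trades. Following Mancini (2009), we replace every increment in (2) by

$$X^k(I)\,1_{\{|X^k(I)|\le\delta^\varpi\}}.$$

The rest of the construction is unchanged.

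**Theorem 3.** *Suppose Assumption 2 holds for every $q>2$, that $h\asymp\delta^a$ with $a\in(0,1)$, and that*

$$\frac{1-a}{2(2-r)}<\varpi<\frac12.$$

*Then Theorems 1 and 2, under their respective hypotheses, hold for the threshold estimator. In particular, (12) is attained for every $r<3/2$.*

*Proof.* See Appendix C. ∎

## 4 A Study of Sampling Schemes

Assumption 2 can be checked one duration at a time.

**Proposition 1.** *Assumption 2 holds if, for some $q>2$ and $C$, the durations $D_i=t_{i+1}^k-t_i^k$ of every asset satisfy*

$$E[D_i^q\mid\mathcal F_{t_i^k}]\le C\delta^q,\qquad E[D_i\wedge\delta\mid\mathcal F_{t_i^k}]\ge\delta/C.$$

*Proof.* We have $\sum_{t_i^k\in U}(D_i\wedge\delta)\le|U|+\delta$. So the expected number of observations in $U$ is at most $C(1+|U|/\delta)$, and $E\sum_{t^k_i\in U}D_i^q\le C^2\delta^q(1+|U|/\delta)$.

At most one further interval meets $U$, and it starts before $U$. Split the past into cells of length $\delta$. By the same count and Markov's inequality, this interval is longer than $x\delta$ with probability at most $C'\sum_{j\ge0}(j\vee x)^{-q}$. The bound vanishes as $x\to\infty$. ∎

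The proposition covers, for every $q$, all trade arrivals whose intensity lies between $1/(C\delta)$ and $C/\delta$, however the intensity depends on the past. It also covers exit times of a continuous price from adaptively chosen bands with barriers at distance of order $\sqrt\delta$, if the drift is bounded and the variance is bounded above and away from zero.

The ordinary kernel estimator does not give valid inference in this class. The reason is the classical effect of sampling to a foregone conclusion (Anscombe, 1954).

**Proposition 2.** *Let $d=1$, $X=W$, $h\to0$ and $\nu\to\infty$. Consider the usual studentized statistic for the uniform kernel,*

$$S_n=\frac{\sum X(I)^2-h}{\big(\tfrac23\sum X(I)^4\big)^{1/2}},$$

*with sums over $I\subset[\tau-h,\tau]$. For all $z,\varepsilon>0$ there is a scheme satisfying Assumption 2 for every $q$ such that $\limsup_nP(|S_n|\le z)\le\varepsilon$. Each duration in this scheme is known when it begins.*

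*Proof.* Start with spacing $\delta$. By Donsker's theorem, the sum of $X(I)^2-|I|$ over $[\tau-h,\tau-h+xh]$, divided by $\sqrt{2h\delta}$, converges to a Brownian motion $b(x)$. By the law of the iterated logarithm there is a finite set $F\subset(0,1)$ such that, with probability above $1-\varepsilon/2$, we have $b(x)>z\sqrt x$ for some $x\in F$.

At the first $x\in F$ where the normalized sum exceeds $z\sqrt x$, switch to spacing $\delta/m$ from the next observation on. On the event of a switch at $x$, the limit of $S_n$ is

$$\frac{b(x)+\sqrt{(1-x)/m}\,Z}{\sqrt{x+(1-x)/m}},$$

with $Z$ an independent standard normal variable. This tends to $b(x)/\sqrt x>z$ as $m\to\infty$. A large fixed $m$ proves the claim. ∎

## 5 Applications: Spot Correlations and Betas

The theorems give asymptotically exact confidence ellipsoids for $c_\tau$. Since $B_N$ need not converge, an exact interval for a single parameter cannot be read off by the delta method. Instead, we stabilize in the direction of interest.

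Let $f$ be real valued and twice continuously differentiable on the positive definite cone, with $\nabla f(c_\tau)\ne0$ almost surely. Spot correlations and betas are examples. Put $D=\nabla f(\bar Y)^\top$. Run (5)–(8) in dimension one on the block values $f(\bar Y)+D(Y_j-\bar Y)$, using $Dy_j$, $De_j$, $D\hat VD^\top$ and $D\hat GD^\top$. Call the result $\hat f$.

**Corollary 2.** *Whenever one of Theorems 1–3 applies with centring $c_\tau$, the scalar recursion satisfies*

$$\sqrt{\nu/R_0}\;B_N\big(\hat f-f(c_\tau)\big)\xrightarrow{st}\mathcal N(0,1).$$

*Proof.* The row vector $D$ is $\mathcal F_{s_0}$-measurable and has a nonzero limit. Multiplication by $D$ therefore preserves the martingale property after $s_0$ and the bounds of Lemmas 1–3. The proofs give the claim with centring $f(\bar Y)+D(c_\tau-\bar Y)$. This equals $f(c_\tau)+O_P(\nu^{-1})$. ∎

## 6 Concluding Remarks

Gaussian inference on the spot covariance matrix needs no model for the trading times. Two size bounds suffice, even at the optimal rate and with leverage and jumps of infinite variation.

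Some cases remain outside our results. The kernels are non-negative and compactly supported, the bandwidth shrinks, and Theorem 2 uses a window ending at $\tau$. We do not treat microstructure noise, or the debiasing by which Boniece et al. (2025) pass index $3/2$ for stable-like jumps. The finite-sample choice of $N$ is also open.

## Appendix A. Proof of Theorem 1

### A.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the Loewner order. The letter $C$ denotes a constant and $\Psi\ge1$ a tight sequence of random variables. Both may change from line to line, but neither depends on the block index or on $\varepsilon$. By localization, the coefficients are taken bounded whenever we compute moments. The lemmas are in Appendix D.

Put

$$m_j=\frac{M_{s_j}-M_{s_{j-1}}}{\sqrt{h\delta}},\qquad Q_j=\frac1{h\delta}\int_{s_{j-1}}^{s_j}\Xi_t\Sigma_t\Xi_t^\top dt.$$

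Unless indicated otherwise, sums over $j$ run from $1$ to $N$. The matrices $A_j$ and $B_j$ are positive semidefinite and $\mathcal F_{s_{j-1}}$-measurable. Lemma 1 gives, uniformly in $-N<j\le N$,

$$\frac{\sqrt\nu}N(Y_j-\bar c_j)=m_j+O_P(N^{-2}). \tag{A.1}$$

### A.2 Weights and variances

We show that $R_N\to0$ in probability and that $R_0$, $B_N$ and their inverses are tight. The argument covers both versions. For the full version it uses $\omega_n=O_P(\nu^{-1/2})$ and the tightness of $\hat G$ and $\hat\Lambda$, which are proved independently in Section B.1.

By Lemmas 1–3, $\hat V=\sum_{j\le0}Q_j+o_P(1)$ and $\hat V^{-1}$ are tight. Hence so are $R_0$ and $R_0^{-1}$. Lemmas 1 and 2 also give, for some $\eta\in(0,1/2]$ and uniformly in $i<i'$,

$$\sum_j(|y_j|^4+|e_j|^4)=O_P(N^{-\eta}),\qquad \sum_{i<j\le i'}(|y_j|^2+|e_j|^2)\le\Psi\Big(\frac{i'-i}N\Big)^\eta+o_P(1). \tag{A.2}$$

Let $g_j=K_j/(\rho(x_j)+L^{-1})^{1/2}$. By Assumption 3, for every $\varepsilon\in(0,1)$,

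$$g_j^2\le C\min\Big(L,\frac1{1-x_j}\Big),\qquad \frac1N\sum_{j>i}g_j\le C\Big(1-\frac iN\Big)^{1/2},\qquad \frac1N\sum_{j>(1-\varepsilon)N}g_j^2\to\infty. \tag{A.3}$$

The last claim holds because $K^2/\rho=-(\log\rho)'$ is not integrable at $1$.

The eigenvalues of $\Pi_j/(\rho(x_j)+L^{-1})$ lie in $[\Psi^{-1},\Psi]$. For the full version this uses $\tilde\rho\le C\rho$, which follows from $K(1)>0$. Since $A_j\Pi_jA_j=K_j^2(R_{j-1})_+$, we obtain

$$\Psi^{-1}g_j^2(R_{j-1})_+\preceq A_j^2\preceq\Psi g_j^2(R_{j-1})_+,\qquad A_j(R_{j-1})_-=0. \tag{A.4}$$

*Step 1: upper bounds.* Write $\Delta R_j=R_j-R_{j-1}$. We have

$$B_j\hat GB_j-B_{j-1}\hat GB_{j-1}=\frac1{2N}\operatorname{sym}\big(A_j\hat G(B_j+B_{j-1})\big). \tag{A.5}$$

For any vectors, $\operatorname{sym}(uv^\top)\preceq\frac12uu^\top+2vv^\top$. Hence

$$\Delta R_j\preceq-\tfrac12A_jy_jy_j^\top A_j+f_jI_p,\qquad f_j=2\|B_j\|^2|e_j|^2+\frac2N\|\hat G\|\|A_j\|\|B_j\|. \tag{A.6}$$

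Let $\bar R_j=\max_{i\le j}\|(R_i)_+\|$. By (A.3) and (A.4), $\|A_j\|\le\Psi g_j\bar R_{j-1}^{1/2}$ and $\|B_j\|\le\Psi\bar R_{j-1}^{1/2}$. So (A.6) gives

$$\bar R_j\le\bar R_{j-1}\big(1+\Psi(|e_j|^2+g_j/N)\big).$$

Iterating and using (A.2) and (A.3), we get $\bar R_N=O_P(1)$. Consequently

$$\|A_j\|\le\Psi g_j,\qquad\|B_j\|\le\Psi,\qquad|\Delta R_j|\le\Psi\big(g_j^2|y_j|^2+|e_j|^2+g_j/N\big), \tag{A.7}$$

$$\sum_j|\Delta R_j|^2=O_P(L^2N^{-\eta})=o_P(1),\qquad \sum_{j>i}f_j\le\Psi(1-i/N)^\eta+o_P(1). \tag{A.8}$$

*Step 2: the budget is not overdrawn.* The numbers $|R_+|$ and $|R_-|$ are the distances from $R$ to the negative and positive semidefinite cones. Therefore, for symmetric $D$,

$$|(R+D)_\pm|^2\le|R_\pm\pm D|^2=|R_\pm|^2\pm2\operatorname{tr}(R_\pm D)+|D|^2. \tag{A.9}$$

By (7) and (A.5), every term of $\Delta R_j$ has $A_j$ as its first or last factor. So (A.4) gives $\operatorname{tr}((R_{j-1})_-\Delta R_j)=0$. As $(R_0)_-=0$, we conclude that

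$$|(R_N)_-|^2\le\sum_j|\Delta R_j|^2=o_P(1).$$

*Step 3: the budget is exhausted.* Let $\phi_j=|(R_j)_+|^2$. By (A.6) and (A.9),

$$\phi_j\le\phi_{j-1}-\operatorname{tr}\big(A_j(R_{j-1})_+A_j\,y_jy_j^\top\big)+\Psi f_j+|\Delta R_j|^2.$$

The matrices $A_j(R_{j-1})_+A_j$ are predictable and uniformly $O_P(L)$. By Lemma 2, replacing $y_jy_j^\top$ by $Q_j$ changes all partial sums by a uniform $o_P(1)$. By (A.4),

$$\operatorname{tr}\big(A_j(R_{j-1})_+A_jQ_j\big)\ge u_j\phi_{j-1},\qquad u_j=\Psi^{-1}g_j^2\lambda_{\min}(Q_j).$$

Fix $\varepsilon$ and put $i_0=\lfloor(1-\varepsilon)N\rfloor$. Summing and using (A.8), we find for all $i_0\le i\le N$

$$\phi_N+\sum_{j>i}u_j\phi_{j-1}\le\phi_i+E_n,\qquad 0\le E_n\le\Psi\varepsilon^\eta+o_P(1).$$

In particular $\phi_i\ge\phi_N-E_n$ for all these $i$. Inserting this into the inequality for $i=i_0$ gives

$$\phi_N\le E_n+\frac{\phi_{i_0}+E_n}{\sum_{j>i_0}u_j}.$$

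The denominator tends to infinity in probability, by Lemma 3 and (A.3). Since $\varepsilon$ is arbitrary, $\phi_N=o_P(1)$.

Thus $R_N=o_P(1)$. Summing (7), with a summation by parts in its last term, yields

$$\sum_j\Big(A_jy_jy_j^\top A_j-\operatorname{sym}(A_jy_je_j^\top B_j)+\frac1NB_j\hat GB_j\Big)=R_0+o_P(1). \tag{A.10}$$

Taking traces in (A.6) and using Lemma 2 also gives

$$\sum_{j>i}\operatorname{tr}(A_jQ_jA_j)\le2\operatorname{tr}R_i+\Psi(1-i/N)^\eta+o_P(1). \tag{A.11}$$

*Step 4: the weights do not degenerate.* For $\varepsilon\le1/2$, (A.2), (A.3) and (A.7) give

$$\max_{j\le\varepsilon N}|R_j-R_0|\le\Psi\varepsilon^\eta+o_P(1).$$

So for small $\varepsilon$, with limiting probability as close to one as we wish, $R_j\succeq R_0/2$ for all $j\le\varepsilon N$. On this event (A.4) yields

$$B_N\succeq\Psi^{-1}\Big(\frac1N\sum_{j\le\varepsilon N}K_j\Big)I_p.$$

The bracket tends to $\bar K(\varepsilon)>0$. Hence $B_N^{-1}=O_P(1)$.

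### A.3 Asymptotic normality

By (A.1) and (A.7),

$$\sqrt\nu\,B_N(\hat c-c^*)=\sum_jA_jm_j+o_P(1).$$

The sum is the terminal value of a continuous local martingale started at $s_0$. Its bracket is $\sum_jA_jQ_jA_j$. In the basic version this equals $R_0+o_P(1)$, by Lemma 2 and (A.10). Since $R_0$ is $\mathcal F_{s_0}$-measurable, we may multiply the martingale by $R_0^{-1/2}$. Lemma 4 then gives (10).

Finally $|c^*-c_\tau|\le\Psi\omega_n$, which proves the last assertion. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

### B.1 The pilot estimators

For $v\in(0,1)$, a localized jump process of index $r$ is the sum of three parts:

- The martingale $(\zeta1_{\{\psi\le v\}})\star(\mathfrak p-\mathfrak q)$. Its jumps are bounded by $v$, and its bracket grows at rate at most $\int_{\{\psi\le v\}}\psi^2d\pi\le Cv^{2-r}$.
- A drift with rate at most $\int_{\{\psi>v\}}\psi\,d\pi\le C(1+v^{1-r})$.
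- The sum of the *big jumps*, those with $\psi(z)>v$. They arrive at rate at most $Cv^{-r}$.

Apply this to $\tilde J$ with $v$ fixed. With probability tending to one there is no big jump in $\mathcal W=[\tau-3\ell,\tau+h]$. Also $\int_{\{\psi\le v\}}\psi^2d\pi\to0$ as $v\to0$. Let $c'=c-\int\tilde\theta\,dW$, and write osc for oscillation. Doob's inequality gives, for any finite deterministic families of intervals $U_i\subset\mathcal W$,

$$\sum_i\operatorname{osc}(c',U_i)^2=o_P\Big(\sum_i|U_i|\Big),\qquad \sum_i\operatorname{osc}(c,U_i)^2=O_P\Big(\sum_i|U_i|\Big). \tag{B.1}$$

In particular $\omega_n=O_P(\sqrt h)=O_P(\nu^{-1/2})$.

The bracket of $M$ over $\mathcal W$ is $O_P(\ell\delta)$ by Lemma 1. By stopping, so is the sum of its squared increments over disjoint deterministic intervals. Lemma 1 and (B.1) therefore give

$$\sum_{i=0}^N|\tilde c_i-c_{\sigma_i}|^2=O_P\Big(\frac{\ell\delta}{N^2h^2}+N^2h\Big)=o_P(\ell).$$

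Now freeze $\theta$ and $\tilde\theta$ at $\sigma_0$. Their oscillations on $[\sigma_0,\tau)$ tend to zero. So we may replace $\Delta_i\tilde c$ and $\Delta_i\tilde X$ by $\tilde\theta_{\sigma_0}\Delta_iW$ and $\theta_{\sigma_0}\Delta_iW$, with a sum of squared errors $o_P(\ell)$. The law of large numbers gives

$$\hat\Gamma\xrightarrow P\tilde\theta_{\tau-}\tilde\theta_{\tau-}^\top,\qquad \sup_{s_0\le t<\tau}|\hat\Lambda-\Lambda_t|\xrightarrow P0,\qquad\text{where }\Lambda_t=\tilde\theta_t\theta_t^\top\Sigma_t^{-1}. \tag{B.2}$$

### B.2 Asymptotic normality

Put $w_j=\sqrt\nu\int_{s_{j-1}}^{s_j}\tilde\theta\,dW$. By (A.7), (B.1) and the Cauchy–Schwarz inequality,

$$\frac{\sqrt\nu}N\sum_j|A_j(\bar c_j-c_{s_{j-1}})|=O_P\big(\sqrt{L/N}\big).$$

Since $s_N=\tau$, (B.1) also gives $\sqrt\nu(c_\tau-c_{s_{j-1}})=\sum_{i\ge j}w_i+o_P(1)$, uniformly in $j$. We use (A.1) and the tightness of $N^{-1}\sum_j\|A_j\|$, and exchange the order of summation. This gives

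$$\sqrt\nu\,B_N(\hat c-c_\tau)=\sum_j(A_jm_j-B_jw_j)+o_P(1).$$

Both $A_j$ and $B_j$ are predictable. So the sum is again the terminal value of a continuous local martingale. Its bracket is

$$\sum_j\Big(A_jQ_jA_j-\operatorname{sym}\Big(\frac1\delta\int_{s_{j-1}}^{s_j}A_j\Xi_t\Sigma_t\Lambda_t^\top B_j\,dt\Big)+\nu\int_{s_{j-1}}^{s_j}B_j\tilde\theta_t\tilde\theta_t^\top B_j\,dt\Big). \tag{B.3}$$

By the Cauchy–Schwarz inequality, replacing $\Lambda_t$ by $\hat\Lambda$ in (B.3) costs at most

$$\Psi\,\sup_{s_0\le t<\tau}|\Lambda_t-\hat\Lambda|\;\frac h{\sqrt\delta}\Big(\sum_j\operatorname{tr}(A_jQ_jA_j)\Big)^{1/2}.$$

This is $o_P(1)$ by (B.2) and (A.11). After the replacement, Lemma 2 matches the first two terms of (B.3) with those of (A.10), up to $o_P(1)$. The third terms match by (B.2). So the bracket is $R_0+o_P(1)$, and Lemma 4 gives (12). ∎

### B.3 Proof of Corollary 1

By (14), Lemma 2 and (B.2), we have $\hat V\to V$ and $\hat G\to G$ in probability. The limit $V$ is positive definite because $\hat V^{-1}$ is tight. Likewise

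$$\sum_{1\le j\le xN}y_jy_j^\top\xrightarrow PxV,\qquad \sum_{1\le j\le xN}y_je_j^\top\xrightarrow P0,$$

uniformly in $x\in[0,1]$ by (A.2). These partial sums have tight total variation.

Fix $\varepsilon$ and put $\Pi(x)=\rho(x)V+\tilde\rho(x)G$. By (A.2), (A.3) and (A.7), the step functions $x\mapsto(R_{\lfloor xN\rfloor},B_{\lfloor xN\rfloor})$ are tight on $[0,1-\varepsilon]$, with continuous limit points. Since $\Phi$ is continuous, every limit point, taken jointly with $(V,G)$, solves

$$B'=K\,\Phi(\Pi,R),\qquad R'=-B'VB'-(1-x)\operatorname{sym}(B'GB),\qquad (R,B)(0)=(\Pi(0),0).$$

As $\tilde\rho'=-2(1-x)K\bar K$, one solution is $(R,B)=(\Pi,\bar KI_p)$. It stays in the region $R\succ0$, where the equation is locally Lipschitz. So it is the only solution.

Thus, in probability, $\max_{j\le(1-\varepsilon)N}|A_j-K_jI_p|\to0$ and $R_{\lfloor(1-\varepsilon)N\rfloor}\to\Pi(1-\varepsilon)$. The remaining blocks are controlled by (A.3), (A.7), (A.11) and Lemma 1(ii). Letting $\varepsilon\to0$, we obtain

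$$\frac1N\sum_j|A_j-K_jI_p|\xrightarrow P0,\qquad \sum_j\operatorname{tr}\big((A_j-K_jI_p)Q_j(A_j-K_jI_p)\big)\xrightarrow P0.$$

Hence $B_N\to I_p$ and $R_0\to\Pi(0)$ in probability, which proves the limit law. With (A.1) we also get

$$\sqrt\nu(\hat c-c_\tau)=\frac1{\sqrt{h\delta}}\int_{s_0}^{s_N}K\Big(\frac{t-s_0}h\Big)\big(dM_t+(c_t-c_\tau)dt\big)+o_P(1). \tag{B.4}$$

On the equidistant grid, $\xi_t^{kl}$ is the increment of $X^k$ since the last grid point. Freeze $\theta$ at that point. Averaged over one grid interval, the vector of frozen increments has conditional mean $0$ and conditional second moment $\delta\Sigma/2$. The law of large numbers for martingale differences gives (14) with the stated $V$.

Finally, the weights of the ordinary estimator, multiplied by $\delta$, sum to $1+O(\nu^{-1})$. Itô's formula and Lemma 1(ii) then show that it also satisfies (B.4). ∎

## Appendix C. Proof of Theorem 3

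Let $X^0$ be the continuous process (1), and build $\xi$ and $M$ from $X^0$. The preceding proofs use the data only through adaptedness and Lemma 1(i). So it suffices to prove Lemma 1(i) for the thresholded $H$ and $\tilde X$. Since $N=\delta^{-o(1)}$, it is enough to gain a positive power of δ over $\sqrt{h\delta}$ and $\sqrt h$, respectively.

Put $u=\delta^\varpi$. Choose $v=\delta^{\varpi'}$ with $\varpi'\in(\varpi,1/2)$ close to $\varpi$. Then choose $\Delta=\delta^\kappa$ with $\kappa\in(2\varpi',1)$ close to $1$. By the condition on $\varpi$, this can be done so that

$$\sqrt\nu\,u^2v^{-r},\qquad \Delta v^{2-r}/\delta,\qquad \Delta/\sqrt{h\delta} \tag{C.1}$$

are all bounded by a positive power of $\delta$. By Assumption 2 with large $q$, with probability tending to one all observation intervals within distance $\ell$ of $\mathcal W$ have length at most $\Delta$.

Decompose $J$ at level $v$ as in Section B.1. Let $D$ be the sum of its martingale and drift parts, and put $X'=X^0+D$.

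*Step 1: from the thresholded data to $X'$.* Bernstein's inequality (van de Geer, 1995, Lemma 2.1) applies to a real martingale started at zero, with jumps bounded by $v$ and predictable bracket at most $\sigma^2$. It states that the martingale exceeds $x$ with probability at most $\exp(-x^2/(2\sigma^2+2vx))$.

The ratios $\Delta/u^2$ and $v/u$ are positive powers of $\delta$, and the drift over a length $\Delta$ is $o(u)$. By a union bound, with probability tending to one, $X'$ oscillates by at most $u/2$ on every subinterval of $[0,T]$ of length $3\Delta$.

On this event, let $\epsilon(I)$ be the thresholded increment minus the increment of $X'$. It vanishes unless $I$ contains a big jump, and always $|\epsilon(I)|\le2u$. Expand an increment of $H$ bilinearly.

For fixed $I$, the intervals paired with it are consecutive and cover a length at most $3\Delta$. So the terms linear in $\epsilon$ contribute $O(u^2)$ per big jump. The same holds for the quadratic terms, because two families of $n_1$ and $n_2$ disjoint intervals have at most $n_1+n_2$ overlapping pairs.

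The relevant number of big jumps is $O_P(\ell v^{-r})$. The total error is thus $O_P(\ell u^2v^{-r})$ for $H$ and $O_P(\ell uv^{-r})$ for $\tilde X$.

*Step 2: from $X'$ to $X^0$.* On a deterministic interval of length $2\Delta$, the oscillation of $X^0$ has $L^2$ norm $O(\Delta^{1/2})$. Since $\Delta^{1/2}\le v$, that of $D$ has $L^2$ norm $O(\Delta^{1/2}v^{1-r/2})$, which is $O(\delta^{1/2})$ by (C.1).

Apply formula (D.1) below to $X'$ and to $X^0$, and subtract. Uniformly over the $O(N)$ evaluation times, the difference of the increments of $H$ consists of:

- the quadratic variation of $D$, which is $O_P(\ell v^{2-r})$;
- martingale integrals, which are $O_P((\ell\Delta v^{2-r})^{1/2})$ by Lenglart's inequality;
- drift integrals, which are $O_P(\ell\delta^{1/2}(1+v^{1-r}))=O_P(\ell\delta^{1/2}+\ell v^{2-r})$ by Lemma 1(ii);
- boundary terms, which are $O_P(N\Delta)$.

For $\tilde X$ the difference is $O_P(\ell^{1/2}v^{1-r/2}+\ell(1+v^{1-r})+N\Delta^{1/2})$.

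By (C.1) and $\delta^{1/2}\le v\le u$, every error in the two steps has the required order. Lemma 1(i) for $X^0$ completes the proof. ∎

## Appendix D. Lemmas

Assumptions 1–3 are in force, and $\mathcal W=[\tau-3\ell,\tau+h]$. Lemmas 2 and 3 also assume $\omega_n=O_P(\nu^{-1/2})$.

**Lemma 1.** *(i) Let $\mathcal T\subset\mathcal W$ be a deterministic set of $O(N)$ points. For every $m$, uniformly in $s,t\in\mathcal T$,*

$$H_t-H_s=\int_s^tc_u\,du+M_t-M_s+O_P(N^{-m}\sqrt{h\delta}),\qquad \tilde X_t-\tilde X_s=\int_s^t\theta\,dW+O_P(N^{-m}\sqrt h).$$

*(ii) We have $\int_{\mathcal W}|\xi_t|^2dt=O_P(\ell\delta)$. For some $\eta\in(0,1/2]$, simultaneously for all intervals $U\subset[s_{-N},s_N]$,*

$$\int_U|\xi_t|^2dt\le\Psi h\delta\,(|U|/h)^\eta.$$

*Proof.* (ii) Let $b_t$ be the maximum over $k,l$ of the length $t-t''$ in (13). Put $\xi_t^*=\sup_{0\le u\le b_t}|X_t-X_{t-u}|$.

The interval $(t'',t]$ is covered by two observation intervals whose left endpoints lie in $[t'',t]$. So some observation interval $I$ satisfies $|I|\ge b_t/2$ and $0\le t-\inf I\le2|I|$. Hence

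$$b_t^{q-1}\le\sum_I(2|I|)^{q-1}1_{\{0\le t-\inf I\le2|I|\}}.$$

Let $l$ be $2h$ or $3\ell$. By (9), the intervals meeting $[\tau-2l,\tau+2l]$ have length at most $O_P(\delta(l/\delta)^{1/q})=o_P(l)$. With probability tending to one, only these intervals are needed for $|t-\tau|\le l$. Thus

$$\int_{\tau-l}^{\tau+l}(1+b_t/\delta)^{q-1}dt=O_P(l),\qquad \sup_{|t-\tau|\le l}b_t/\delta=O_P\big((l/\delta)^{1/q}\big).$$

Choose $\alpha>1/2$ and $\varsigma\in(1,2]$ with $4\alpha<q$ and $2\alpha\varsigma<q-1$. Put

$$\Theta_t=\sup_{0\le u\le t}\frac{|X_t-X_{t-u}|}{\sqrt\delta\,(1+u/\delta)^\alpha}.$$

Apply the Burkholder–Davis–Gundy inequality on the ranges $u\le2^i\delta$ and sum over $i$. This shows that each moment of $\Theta_t$ is bounded uniformly in $t\le T$ and $n$.

Pathwise, $\xi^*_t\le\Theta_t\sqrt\delta(1+b_t/\delta)^\alpha$. Hölder's inequality gives $\int_{\tau-l}^{\tau+l}(\xi_t^*)^{2\varsigma}dt=O_P(l\delta^\varsigma)$. A second application of Hölder's inequality gives (ii) with $\eta=1-1/\varsigma$.

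(i) Let $H_t^{\circ,kl}$ be the sum of $X^k(I\cap[0,t])X^l(I'\cap[0,t])$ over all overlapping pairs. Each product vanishes up to the stopping time $\inf I\vee\inf I'$, and at that time it is known whether the pair overlaps. So we may apply the product rule pair by pair, as in Hayashi and Yoshida (2011). For any semimartingale $X$, with $X_{t-}$ in place of $X_t$ in (13), this gives

$$H_t^{\circ,kl}=[X^k,X^l]_t+\int_0^t\xi^{kl}dX^l+\int_0^t\xi^{lk}dX^k. \tag{D.1}$$

The difference $H^{\circ,kl}_t-H^{kl}_t$ comes from the pairs with an unfinished interval. The pairs containing a given unfinished interval telescope to a product of two increments ending at $t$. At most one pair has both intervals unfinished. Hence $|H^{\circ,kl}_t-H^{kl}_t|\le3(\xi_t^*)^2$. Since $2\alpha/q<1/2$,

$$\max_{t\in\mathcal T}(\xi_t^*)^2=O_P\big(N\delta(N^3\nu)^{2\alpha/q}\big)=O_P(N^{-m}\sqrt{h\delta}).$$

The drift part of (D.1) over $\mathcal W$ is $O_P(\ell\sqrt\delta)$ by (ii), which is also $O_P(N^{-m}\sqrt{h\delta})$. For $\tilde X$ the error is at most $C\max_{\mathcal T}\xi_t^*+O_P(\ell)$. ∎

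**Lemma 2.** *For $-N<j\le N$ let*

$$z_j=\Big(m_j,\;h^{-1/2}\!\int_{s_{j-1}}^{s_j}\theta\,dW\Big),\qquad \hat z_j=\big(y_j,\;h^{-1/2}(\tilde X_{s_j}-\tilde X_{s_{j-1}})\big).$$

*Let $\langle z\rangle_j$ be the bracket over block $j$ of the continuous martingale with increments $z_j$. Then $\sum_{-N<j\le N}|\hat z_j|^4=O_P(N^{-\eta})$. If the scalars $\alpha_j$ are $\mathcal F_{s_{j-1}}$-measurable and $\max_j|\alpha_j|=O_P(L)$, then*

$$\max_i\Big|\sum_{-N<j\le i}\alpha_j\big(\hat z_j\hat z_j^\top-\langle z\rangle_j\big)\Big|\xrightarrow P0.$$

*Proof.* Sums here run over all $2N$ blocks. By Lemma 1(ii), $\sum_j\operatorname{tr}\langle z\rangle_j=O_P(1)$ and $\max_j\operatorname{tr}\langle z\rangle_j=O_P(N^{-\eta})$.

Stop the martingale when the trace of its total bracket reaches $C$, or that of the current block reaches $CN^{-\eta}$. Truncate $\alpha_j$ at $\pm CL$. For large $C$ this changes nothing outside an event of small probability. The Burkholder–Davis–Gundy inequality now gives

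$$\sum_jE|z_j|^4\le C'\sum_jE(\operatorname{tr}\langle z\rangle_j)^2=O(N^{-\eta}).$$

The terms $\alpha_j(z_jz_j^\top-\langle z\rangle_j)$ are martingale differences. By Doob's inequality their partial sums are uniformly $O_P(LN^{-\eta/2})$.

By (A.1), $\sqrt\nu(\bar Y-c_\tau)=\sum_{j\le0}m_j+O_P(1)=O_P(1)$. With Lemma 1(i) this gives $\max_j|\hat z_j-z_j|=O_P(1/N)$. Since $\sum_j|z_j|^2=O_P(1)$, replacing $z_j$ by $\hat z_j$ changes the partial sums by $O_P(LN^{-1/2})$. It also preserves the bound on fourth powers. ∎

**Lemma 3.** *For any deterministic weights $\alpha_j\ge0$, $-N<j\le N$,*

$$\sum_j\alpha_j\lambda_{\min}(Q_j)\ge\Psi^{-1}\frac1N\sum_j\alpha_j.$$

*Proof.* With probability tending to one, $\lambda_{\min}(\Sigma_t)\ge\lambda_{\min}(\Sigma_\tau)/2$ on $[s_{-N},s_N]$. For an interval $U$, let $\bar X_U$ be the average of $X$ over $U$ and put

$$\mathcal G(U)=\int_U(X_t-\bar X_U)(X_t-\bar X_U)^\top dt.$$

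Given a unit vector $a\in\mathbb R^p$, write $a^\top M=\sum_{k,l}\mathsf a_{kl}M^{kl}$ with $\mathsf a$ symmetric. Then $|\mathsf a|^2\ge1/2$, and the $l$-th entry of $\Xi_t^\top a$ is $2\sum_k\mathsf a_{kl}\xi_t^{kl}$.

Suppose $U$ contains no observation time of any asset. Then $\Xi_t^\top a-2\mathsf aX_t$ is constant on $U$. Minimizing over this constant gives the pathwise bound

$$\int_Ua^\top\Xi_t\Sigma_t\Xi_t^\top a\,dt\ge2\lambda_{\min}(\Sigma_\tau)\operatorname{tr}\big(\mathsf a\,\mathcal G(U)\,\mathsf a\big)\ge\lambda_{\min}(\Sigma_\tau)\,\lambda_{\min}(\mathcal G(U)). \tag{D.2}$$

The right side involves neither $a$ nor the sampling scheme.

Consider any deterministic sequence of closed intervals $U\subset[s_{-N},s_N]$ not containing $\tau$. The oscillation of $\theta$ on $U$ tends to zero. Hence

$$|U|^{-2}\mathcal G(U)=\theta_{\inf U}\,\mathcal G_W\,\theta_{\inf U}^\top+o_P(1),$$

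where $\mathcal G_W$ is the corresponding normalized matrix for $W$. It has a fixed law and is almost surely positive definite. So $|U|^2/\lambda_{\min}(\mathcal G(U))$ is tight. As this holds along every such sequence, the tightness is asymptotically uniform in $U$. For the same reason, the count bound in (9) is uniform over the blocks.

Fix $\varepsilon$. Choose $C$ so that, for large $n$, each block contains more than $C\nu/N$ observations with probability at most $\varepsilon$. Divide the block into $n_0=\lceil4C\nu/N\rceil$ equal cells. Call a cell $U$ *bad* if it contains $\tau$ or if the right side of (D.2) is below $\kappa|U|^2$.

For small $\kappa$, Markov's inequality shows that more than a quarter of the cells are bad with probability at most $\varepsilon$. So with probability at least $1-3\varepsilon$, half of the cells are not bad and contain no observation. On this event

$$\lambda_{\min}(Q_j)\ge\frac1{h\delta}\cdot\frac{n_0}2\cdot\kappa\Big(\frac h{Nn_0}\Big)^2\ge\frac{\kappa'}N,$$

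where $\kappa'>0$ does not depend on $j$ or $n$.

By Markov's inequality again, the blocks violating this bound carry more than half of $\sum_j\alpha_j$ with probability at most $6\varepsilon$. ∎

**Lemma 4.** *Let $Z^n$ be continuous local martingales that vanish on $[0,s_0]$ and satisfy $\langle Z^n\rangle_{s_N}\to I_p$ in probability. Then $Z^n_{s_N}\xrightarrow{st}\mathcal N(0,I_p)$.*

*Proof.* Fix $a\in\mathbb R^p$ and stop $a^\top Z^n$ when its bracket reaches $|a|^2+1$. Then

$$\mathcal E_t=\exp\big(ia^\top Z^n_t+\tfrac12\langle a^\top Z^n\rangle_t\big)$$

is a continuous martingale, bounded uniformly in $n$.

Let $F$ be a bounded random variable and put $F_t=E[F\mid\mathcal F_t]$. In $L^1$ we have $F_{s_N}\to F_\tau$ and $F_{\tau-h}\to E[F\mid\mathcal F_{\tau-}]$. The variable $\mathcal E_\tau$ is $\mathcal F_{\tau-}$-measurable, and $\mathcal E_{\tau-h}=1$. Therefore

$$E[F\mathcal E_{s_N}]=E[F_\tau\mathcal E_{s_N}]+o(1)=E[F_\tau\mathcal E_\tau]+o(1)=E[F_{\tau-h}\mathcal E_\tau]+o(1)=E[F]+o(1).$$

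Since the bracket tends to $|a|^2$, it follows that $E[Fe^{ia^\top Z^n_{s_N}}]\to E[F]\,e^{-|a|^2/2}$. This is the asserted stable convergence. ∎
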